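\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,tikz}
\usepackage[round]{natbib}
\usepackage{url}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem*{restated}{Theorem~\ref{thm:fixed}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vz}{\bm{z}}
\newcommand{\zero}{\bm{0}}
\newcommand{\one}{\bm{1}}
\newcommand{\true}{\mathbf{true}}
\newcommand{\false}{\mathbf{false}}
\newcommand{\ptime}{\mathrm{PTIME}}
\newcommand{\np}{\mathrm{NP}}
\newcommand{\minimal}{\textup{\textsf{Compute-Minimal-SR}}}
\newcommand{\minimum}{\textup{\textsf{Compute-Minimum-SR}}}
\newcommand{\clique}{\textup{\textsf{Clique}}}

\title{On the Hardness of Probabilistic Explanations\\
for Decision Trees: A Short Proof}
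\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $\delta$-sufficient reason explains a decision of a classifier by listing
feature values that lead to the same decision with probability at least
$\delta$ when the other features are drawn at random. Arenas, Barcel\'o, Romero
and Subercaseaux proved that an inclusion-minimal explanation of this kind
cannot be found in polynomial time for decision trees, unless $\ptime=\np$.
Their proof is a chain of three reductions and takes many pages. We replace it
with one reduction from the clique problem, whose description and analysis take
half a page. The tree looks for the first two ones of its input and tests
whether they form an edge. A variant of this tree shows that the problem is
hard for every fixed $\delta\in(0,1)$, which answers a question from the same
paper. The hardness of minimum-size explanations follows as a corollary.
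\end{abstract}

\section{Introduction}

\paragraph{Context.}
One way to justify the output of a classifier on an instance $\vx$ is to point
to some features of $\vx$ that force this output. Such a set of features is
called a \emph{sufficient reason} \citep{shih}. Forcing the output may take
many features, so \citet{waldchen} and \citet{izza} considered
\emph{$\delta$-sufficient reasons}, which only have to produce it with
probability at least $\delta$. In both settings one asks for an explanation
that is \emph{minimum} (in size) or at least \emph{minimal} (under inclusion).

\paragraph{Problem.}
For decision trees and $\delta=1$, a minimal explanation can be found by
greedily discarding features, whereas finding a minimum one is $\np$-hard
\citep{barcelo}. The main theorem of \citet[Theorem~3]{arenas}, conjectured by
\citet{izza}, says that finding even a minimal explanation is intractable when
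$\delta$ is part of the input.

The proof of \citet{arenas} has three stages. The clique problem is first
reduced to a problem about the expected number of satisfied clauses of a 2-CNF
formula. This problem is then reduced to a decision problem about a tree and a
\emph{partial} instance, using extra features that select a random clause. The
longest stage passes to the search problem. There the instance must be total,
so an explanation is free to fix the selecting features, and several gadgets
are needed to keep it from doing so.

Later work has studied the approximation of probabilistic explanations
\citep{bounia,kozachinskiy}. In particular, \citet{kozachinskiy} shows that the
minimum size is hard to approximate, unless SAT can be solved in
quasi-polynomial time. His trees also select a random clause, and his reduction
starts from a gap version of satisfiability. For minimal explanations, recent
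papers quote the original theorem \citep{subercaseaux,bassan}, and we know of
no shorter proof of it.\footnote{Our comparisons, and the numbers of theorems
and questions, refer to the 2022 arXiv version of \citet{arenas}. There is also
a journal version \citep{journal}, of which we have seen only the abstract.}

\paragraph{Our results.}
The only outside fact that our proofs use is the $\np$-hardness of the clique
problem.
\begin{enumerate}
\item We prove the main theorem of \citet{arenas} by a single reduction
(Theorem~\ref{thm:main}). The features are the vertices of a graph, and there
are no selecting features: the first two ones of the random instance are
themselves the pair of vertices to be tested. As a result, no intermediate
problem is needed.

\item With one more page of argument, we show that computing minimal
$\delta$-sufficient reasons is hard for every \emph{fixed} $\delta\in(0,1)$
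(Theorem~\ref{thm:fixed}). This answers the third question in Section~7 of
\citet{arenas}. Their other hardness theorem, on minimum explanations, then
takes a few lines (Corollary~\ref{cor:minimum}).
\end{enumerate}

Three ingredients have counterparts in \citet{arenas}. Their first reduction
also represents a clique by the set of undefined variables. Their last
reduction has a block of auxiliary features that must contain either no ones or
at least two, as in Example~\ref{ex:singletons} below. Finally,
Lemma~\ref{lem:coin}, which we need only for fixed $\delta$, is a version of
their Lemma~2. Building a tree along an ordering of the vertices of a graph
goes back at least to the reduction from dominating set of \citet{barcelo}.
Adding universal vertices and replacing vertices by cliques are standard
devices.

\paragraph{Organization of the paper.}
Sections~\ref{sec:background} and~\ref{sec:psr} contain the definitions.
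Section~\ref{sec:complexity} gives the complete proof of the main theorem and
states the extension to fixed $\delta$, which is proved in the appendix.
Section~\ref{sec:conclusions} lists some remaining questions.

\section{Background}\label{sec:background}

We keep the terminology of \citet{arenas}. In dimension $N$, the
\emph{features} are the numbers $1,\dots,N$, the \emph{instances} are the
elements of $\{0,1\}^N$, and the \emph{partial instances} are the elements of
$\{0,1,\bot\}^N$, where $\bot$ stands for an undefined value. We write
$\vy\subseteq\vx$ if $\vx$ agrees with $\vy$ wherever $\vy$ is defined. A
\emph{completion} of $\vy$ is an instance $\vz$ with $\vy\subseteq\vz$. The
all-zeros and all-ones instances are denoted by $\zero$ and $\one$.

A \emph{decision tree} $T$ is a rooted binary tree in which each internal node
reads a feature and has one child for each of its two values. No feature is
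read twice on a path from the root, and each leaf carries $\true$ or $\false$.
The tree \emph{accepts} $\vz$, written $T(\vz)=1$, if following the values of
$\vz$ leads to a $\true$ leaf. Otherwise it \emph{rejects} $\vz$, and
$T(\vz)=0$.

The problem \clique\ asks, given a graph $G$ with $n$ vertices and an integer
$k$, whether $G$ has $k$ pairwise adjacent vertices. It is $\np$-complete
\citep{karp}, and we may assume that $3\le k\le n$.

\section{Probabilistic Sufficient Reasons}\label{sec:psr}

\begin{definition}
Let $T$ be a decision tree, $\vx$ an instance and $\delta\in(0,1]$. A partial
instance $\vy\subseteq\vx$ is a \emph{$\delta$-sufficient reason}
($\delta$-SR) for $\vx$ under $T$ if a uniformly random completion $\vz$ of
$\vy$ satisfies $T(\vz)=T(\vx)$ with probability at least $\delta$. It is
\emph{minimal} if no $\vy'\subsetneq\vy$ is a $\delta$-SR, and \emph{minimum}
if no $\delta$-SR has more undefined features.
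\end{definition}

We identify an instance with the set $Z$ of features on which it equals $1$.
For a set $F$ of features, let $\vy_F$ be undefined on $F$ and $0$ elsewhere.
The partial instances $\vy\subseteq\zero$ are exactly the $\vy_F$, and the
completions of $\vy_F$ are the subsets of $F$. Hence, if $T$ accepts $\zero$,
then
\[
\vy_F \text{ is a $\delta$-SR for } \zero
\quad\iff\quad
\Pr_{Z\subseteq F}[\,T \text{ rejects } Z\,]\le 1-\delta,
\]
where $Z$ is a uniformly random subset of $F$. Note that $\vy_\emptyset=\zero$,
and that $\vy_{F'}\subsetneq\vy_F$ means $F\subsetneq F'$.

\begin{example}\label{ex:singletons}
Suppose that $T$ rejects exactly the singletons. If $|F|=t$, the probability of
rejection is $t/2^t$. For $t=0,1,2,3,4,\dots$ this is
$0,\frac12,\frac12,\frac38,\frac14,\dots$, and it decreases strictly from $t=2$
on. So $\vy_F$ is a $\frac34$-SR for $\zero$ exactly when $F=\emptyset$ or
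$|F|\ge4$. An explanation must discard either no features or many.
\end{example}

The problem we study is the following.
\begin{center}
\fbox{\begin{tabular}{ll}
{\small PROBLEM:} & \minimal\\
{\small INPUT:} & A decision tree $T$, an instance $\vx$, and a rational
$\delta\in(0,1]$\\
{\small OUTPUT:} & Any minimal $\delta$-SR for $\vx$ under $T$
\end{tabular}}
\end{center}
The problem \minimum\ asks for a minimum $\delta$-SR instead. When $\delta$ is
a fixed real number and not part of the input, we write $\delta$-\minimal\ and
$\delta$-\minimum.

\section{The Complexity of Minimal Probabilistic Sufficient Reasons}
\label{sec:complexity}

\subsection{The main theorem}

Rejecting the singletons forces a nonempty $F$ to be large. One more rule will
force the first elements of $F$ to form a clique.

\begin{theorem}[\citealp{arenas}]\label{thm:main}
If \minimal\ can be solved in polynomial time, then $\ptime=\np$.
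\end{theorem}

\begin{proof}
Let $(G,k)$ be an input to \clique, where $G$ has vertices $1,\dots,n$ and
$3\le k\le n$. Form a graph $H$ by adding vertices $n+1,\dots,n+k$, each
adjacent to all other vertices. The features are the vertices of $H$, and
\begin{center}
\emph{$T$ rejects $Z$ if and only if $Z$ is a singleton,\\
or $|Z|\ge2$ and the two smallest elements of $Z$ are not adjacent in $H$.}
\end{center}
The tree $T$ reads the features in increasing order, and stops at the second
one or at the end of the input (Figure~\ref{fig:tree}). It has one leaf for
each set of at most two features, so it can be built in polynomial time. It
accepts $\zero$. Put
\[
\delta = 1-\frac{2k}{2^{2k}}.
\]
We claim that $G$ has a clique of size $k$ if and only if $\vy_F$ is a
$\delta$-SR for $\zero$ for some $F\ne\emptyset$. This proves the theorem:
since $\zero$ is a $\delta$-SR for itself, an algorithm for \minimal\ returns
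$\zero$ on $(T,\zero,\delta)$ exactly when $G$ has no clique of size $k$.

\medskip\noindent\textbf{Forward direction.}
Let $F$ consist of a $k$-clique of $G$ and the $k$ new vertices. Then $F$ is a
clique of $H$, so among its $2^{2k}$ subsets only the $2k$ singletons are
rejected. Thus $\vy_F$ is a $\delta$-SR.

\medskip\noindent\textbf{Backward direction.}
Let $\vy_F$ be a $\delta$-SR with $|F|=t\ge1$. The singletons are rejected, so
$t/2^t\le 2k/2^{2k}$, and hence $t\ge2k$. There are only $k$ new vertices and
they come last, so the set $K$ of the $k$ smallest elements of $F$ lies in $G$.
Suppose that two distinct vertices $u,v\in K$ are not adjacent. Every
$Z\subseteq F$ with $Z\cap K=\{u,v\}$ has $u$ and $v$ as its two smallest
elements, and is rejected. Since $2^k>2k$ for $k\ge3$, we get
\[
\Pr_{Z\subseteq F}[\,T\text{ rejects }Z\,]\ \ge\ \frac1{2^k}\ >\
\frac{2k}{2^{2k}}\ =\ 1-\delta,
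\]
a contradiction. Therefore $K$ is a clique of size $k$ in $G$.
\end{proof}

\begin{figure}[t]
\centering
\begin{tikzpicture}[q/.style={draw,circle,inner sep=2.5pt}]
\node[q] (r)   at (0.5,0)   {$1$};
\node[q] (a0)  at (-2.5,-1) {$2$};
\node[q] (a1)  at (3.5,-1)  {$2$};
\node[q] (b00) at (-4,-2.1) {$3$};
\node[q] (b01) at (-1,-2.1) {$3$};
\node[q] (b10) at (2,-2.1)  {$3$};
\node    (b11) at (5,-2.1)  {$\false$};
\node (c000) at (-4.7,-3.4) {$\true$};
\node (c001) at (-3.3,-3.4) {$\false$};
\node (c010) at (-1.7,-3.4) {$\false$};
\node (c011) at (-0.3,-3.4) {$\true$};
\node (c100) at (1.3,-3.4)  {$\false$};
\node (c101) at (2.7,-3.4)  {$\true$};
\foreach \s/\t/\e in {r/a0/0,r/a1/1,a0/b00/0,a0/b01/1,a1/b10/0,a1/b11/1,%
b00/c000/0,b00/c001/1,b01/c010/0,b01/c011/1,b10/c100/0,b10/c101/1}
  \draw[->] (\s) -- (\t) node[midway,fill=white,inner sep=1pt] {\small \e};
\end{tikzpicture}
\caption{The rule defining $T$ in Theorem~\ref{thm:main}, applied to the graph
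with vertices $1,2,3$ and edges $\{1,3\}$ and $\{2,3\}$.}
\label{fig:tree}
\end{figure}

\subsection{Fixed thresholds}

In the proof above, $\delta$ depends on $k$. This dependence can be removed.

\begin{theorem}\label{thm:fixed}
Let $\delta\in(0,1)$ be any real number. If $\delta$-\minimal\ can be solved in
polynomial time, then $\ptime=\np$.
\end{theorem}

The proof, given in Appendix~\ref{app:fixed}, makes two changes. First, a
biased coin scales the probability of acceptance down to about $\delta$.
Second, when $\delta$ is small, an explanation can discard a few features for
free, and we must make sure that it can then go on to discard a clique. For
this we use several copies of the graph and let the tree skip a constant number
of ones before it tests an edge.

\begin{corollary}[\citealp{barcelo}, for $\delta=1$; \citealp{arenas}]
\label{cor:minimum}
Let $\delta\in(0,1]$. If $\delta$-\minimum\ can be solved in polynomial time,
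then $\ptime=\np$.
\end{corollary}

\begin{proof}
Minimum explanations are minimal, so Theorem~\ref{thm:fixed} covers $\delta<1$.
For $\delta=1$, given a graph $G$, take the tree that rejects $Z$ exactly when
$|Z|\ge2$ and the two smallest elements of $Z$ are not adjacent in $G$. It
accepts all subsets of $F$ if and only if $F$ is a clique. So a minimum $1$-SR
for $\zero$ gives a largest clique of $G$.
\end{proof}

\section{Conclusions and Future Work}\label{sec:conclusions}

Minimal probabilistic explanations are already hard to find for trees that read
their features in a fixed order and stop at the second one. For general
decision trees, $\delta=1$ is the only fixed threshold at which they can be
found in polynomial time, unless $\ptime=\np$. Our constructions leave two
questions untouched.
\begin{enumerate}
\item Our trees have depth linear in the number of vertices of $H$. Does
Theorem~\ref{thm:fixed} hold for trees whose depth is logarithmic in their
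dimension?
\item Our trees are not monotone. Does Corollary~\ref{cor:minimum} hold for
monotone trees and every fixed $\delta$, as \citet{arenas} ask?
\end{enumerate}

\appendix
\section*{Appendix}

\textbf{Organization.} The appendix proves the extension to fixed $\delta$,
starting with two short lemmas. None of it is needed for
Theorem~\ref{thm:main}.

\section{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}

\begin{restated}
Let $\delta\in(0,1)$ be any real number. If $\delta$-\minimal\ can be solved in
polynomial time, then $\ptime=\np$.
\end{restated}

The first lemma provides the biased coin.

\begin{lemma}\label{lem:coin}
Given $m\ge1$ and a multiple $\gamma\in(0,1]$ of $2^{-m}$, one can build in
time $m^{O(1)}$ a decision tree $C_\gamma$ of dimension $m$ that accepts
$\one$, accepts a fraction exactly $\gamma$ of all instances, and accepts a
fraction at most $\gamma$ of the completions of each $\vy\subseteq\zero$.
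\end{lemma}

\begin{proof}
Read the instance as a binary number, and accept if it is at least
$(1-\gamma)2^m$. Comparing digits from the most significant one, until the
first difference, takes a tree with $m+1$ leaves. The first two properties are
immediate. For the third, a uniform completion of $\vy$ is obtained from a
uniform instance by setting to $0$ the digits that $\vy$ defines, and this
cannot increase the number.
\end{proof}

The second lemma is trivial for rational $\delta$. It saves us from assuming
that the digits of $\delta$ are easy to compute.

\begin{lemma}\label{lem:compare}
If $\delta$-\minimal\ can be solved in polynomial time, then, given $m\ge1$ and
a multiple $\gamma\in(0,1]$ of $2^{-m}$, one can decide in time $m^{O(1)}$
whether $\gamma\ge\delta$.
\end{lemma}

\begin{proof}
Run the algorithm on $(C_\gamma,\one)$. The partial instance $\bot^m$ is a
$\delta$-SR exactly when $\gamma\ge\delta$, and in that case it is the only
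minimal one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Suppose that $\delta$-\minimal\ can be solved in polynomial time. Let $(G,k)$
be an input to \clique\ with $n$ vertices and $3\le k\le n$. Put
\[
d=\lceil 2/\delta\rceil,\qquad r=(k-1)n+d+1,\qquad \varepsilon=2^{-r-2}.
\]
Note that $d$ is a constant. Graphs of bounded size can be handled directly, so
we may assume that $2^{-n}\le\min\{\delta,1-\delta\}$ and
$(n^2+1)^{d+1}\le2^{n-d-3}$. Then
\begin{equation}\label{eq:large}
\varepsilon\le\min\{\delta,1-\delta\}
\qquad\text{and}\qquad
(kn+1)^{d+1}\,2^{-kn}\le\varepsilon .
\end{equation}
Let $\gamma$ be the least multiple of $\varepsilon^2$ with
$\gamma(1-\varepsilon)\ge\delta$. By \eqref{eq:large} we have
$\varepsilon\le\delta\le\gamma\le1$, and by Lemma~\ref{lem:compare} a binary
search finds $\gamma$ in polynomial time. Since $\gamma$ is least,
$\gamma(1-\varepsilon)<\delta+\varepsilon^2\le\delta+\gamma\varepsilon$. Hence
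\begin{equation}\label{eq:gamma}
\gamma(1-2\varepsilon)\ <\ \delta\ \le\ \gamma(1-\varepsilon).
\end{equation}

\medskip\noindent\textbf{The graph.}
Replace each vertex of $G$ by a clique of $n$ vertices, and join two of these
cliques completely whenever the original vertices are adjacent. This multiplies
the size of a largest clique by $n$. Let $H$ be the disjoint union of $d+1$
copies of the resulting graph. Number its vertices $1,\dots,N$, one copy after
another.

Call a set $Z$ of vertices \emph{good} if $|Z|\ge d+2$ and the elements in
positions $d+1$ and $d+2$ of $Z$, in increasing order, are adjacent in $H$. For
a set $F$ of vertices, let $b(F)$ be the probability that a uniformly random
subset of $F$ is not good.

\medskip\noindent\textbf{The tree.}
The features are the vertices of $H$, together with a set $W$ of $m=2r+4$ new
features on which we build $C_\gamma$. Given an instance, let $Z$ be the set of
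vertices on which it equals $1$. The tree $T$ accepts if $Z=\emptyset$, runs
$C_\gamma$ if $Z$ is good, and rejects otherwise. To tell these cases apart, it
reads the vertices in increasing order until it has seen $d+2$ ones or has read
them all. Thus $T$ has at most $(N+1)^{d+2}(m+1)$ leaves, can be built in
polynomial time, and accepts $\zero$.

For $F\subseteq\{1,\dots,N\}$ and $U\subseteq W$, a random completion of
$\vy_{F\cup U}$ is accepted with probability
\[
p(F,U)=2^{-|F|}+\bigl(1-b(F)\bigr)\,c(U),
\]
where $c(U)$ is the probability that $C_\gamma$ accepts a random subset of $U$.
By Lemma~\ref{lem:coin}, $c(U)\le c(W)=\gamma$.

Run the algorithm on $(T,\zero)$, and let $\vy_{F\cup U}$ be the minimal
$\delta$-SR that it returns. We claim that $G$ has a clique of size $k$ if and
only if $|F|>d$. This decides \clique\ in polynomial time.

\medskip\noindent\textbf{Forward direction.}
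Suppose that $G$ has a clique of size $k$, but $|F|\le d$. One of the $d+1$
copies is disjoint from $F$, and it contains a clique $K$ of size $kn$. Each
element of $F$ lies either before all of $K$ or after all of $K$. Consider
$Z\subseteq F\cup K$ with $|Z\cap K|\ge d+2$. The elements of $Z\cap K$ occupy
positions $j+1,\dots,j+|Z\cap K|$ of $Z$, for some $0\le j\le d$. These include
positions $d+1$ and $d+2$, so $Z$ is good. As $K$ has at most $(kn+1)^{d+1}$
subsets of size at most $d+1$, we get $b(F\cup K)\le\varepsilon$ from
\eqref{eq:large}. By \eqref{eq:gamma},
\[
p(F\cup K,W)\ \ge\ (1-\varepsilon)\gamma\ \ge\ \delta .
\]
This contradicts the minimality of $\vy_{F\cup U}$.

\medskip\noindent\textbf{Backward direction.}
Suppose that $|F|>d$, but $G$ has no clique of size $k$. We first show that
\begin{equation}\label{eq:bad}
b(F)\ \ge\ 2^{-r}\ =\ 4\varepsilon .
\end{equation}
If $|F|\le r$, this holds because the empty set is not good. Otherwise, let $P$
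consist of the $r$ smallest elements of $F$, and $D$ of the $d$ smallest. The
set $P\setminus D$ has $(k-1)n+1$ elements, more than any clique of $H$, so it
contains distinct nonadjacent vertices $u,v$. No $Z\subseteq F$ with
$Z\cap P=D\cup\{u,v\}$ is good, and this event has probability $2^{-r}$. This
proves \eqref{eq:bad}.

Singletons are not good either, and $|F|>d\ge2/\gamma$. Hence
$b(F)\ge|F|\,2^{-|F|}\ge(2/\gamma)\,2^{-|F|}$, that is,
$2^{-|F|}\le\gamma\,b(F)/2$. Together with \eqref{eq:bad} and \eqref{eq:gamma},
this gives
\[
p(F,U)\ \le\ \frac{\gamma\,b(F)}2+\bigl(1-b(F)\bigr)\gamma
\ =\ \gamma\Bigl(1-\frac{b(F)}2\Bigr)
\ \le\ \gamma(1-2\varepsilon)\ <\ \delta .
\]
So $\vy_{F\cup U}$ is not a $\delta$-SR, a contradiction.
\end{proof}

\end{document}
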